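\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Coherence of Gaussian matrices in arbitrary dimension:\\
calibration by sign flips and a universal limit law}
\author{Claude}
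\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the largest empirical correlation of $n$ Gaussian observations in
dimension $p$, taken over a large set of uncorrelated pairs. The main example is
the $\tau$-coherence. No relation between $n\to\infty$ and $p\to\infty$ is
imposed. The correlation matrix $R$ is restricted only through its largest
eigenvalue $\|R\|$, so its entries may be arbitrarily close to $\pm1$. When
$\|R\|$ is at most a small power of $p$, we prove that the sign-flip bootstrap
estimates the law of the statistic consistently, however large $p$ is. When
$\log\|R\|=o(\min(n,\log p))$, we prove that this law is always asymptotically
Gumbel, and that $R$ acts only through an effective number of pairs. The same
holds for the largest entrywise error of the whole empirical correlation matrix,
on Fisher's scale. The condition for the Gumbel law cannot be weakened. The proofs
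combine the Chen--Stein method with Gaussian isoperimetry and use no normal
approximation of the correlations.
\end{abstract}

\section{Introduction}

The largest correlation between two columns of a random matrix is used in
compressed sensing, where it controls sparse recovery, and in statistics, where it
is the standard test statistic for a covariance structure against sparse
alternatives (see \cite{CJ11} for both). In these applications the dimension $p$
is far larger than the sample size $n$. In statistical data, moreover,
neighbouring variables are often almost collinear. We determine the law of the
statistic when both features are present.

Let $\mathbb X$ be an $(n,p)$-matrix whose rows are independent copies of a
Gaussian vector with unknown mean, positive variances and correlation matrix
$R=(r_{kj})$. The largest eigenvalue of $R$ is denoted by $\|R\|$. Put $d=n-1$ and
fix an orthonormal basis of the hyperplane of $\RR^n$ orthogonal to the constant
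vectors. Let $X^k\in\RR^d$ be the $k$-th centred column of $\mathbb X$, written in
this basis. Pearson's coefficients are
\[
\rho_{kj}=\rho(X^k,X^j),\qquad \rho(x,y)=\frac{\langle x,y\rangle}{|x|\,|y|}.
\]

\begin{defn}
The $\tau$-coherence of $\mathbb X$ is $L_{n,\tau}=\max_{|k-j|\ge\tau}|\rho_{kj}|$.
The matrix $R$ is $\tau$-banded if $r_{kj}=0$ whenever $|k-j|\ge\tau$.
\end{defn}

For independent entries and $p\asymp n$, Jiang \cite{J04} proved that $L_{n,1}$
has a Gumbel limit. Cai and Jiang \cite{CJ12} covered every growth rate of $p$ for
independent spherical columns. For $\tau$-banded Gaussian data, they showed in
\cite{CJ11} that
\begin{equation}\label{classical}
nL_{n,\tau}^2-4\log p+\log\log p\law Z,\qquad
\PP(Z\le y)=\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).
\end{equation}
Their assumptions are $\log p=o(n^{1/3})$, $\tau=p^{o(1)}$ and a
\emph{correlation gap}: for some $\delta\in(0,1)$,
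\begin{equation}\label{gap}
|\Gamma_{p,\delta}|=o(p),\qquad
\Gamma_{p,\delta}=\{k:\ |r_{kj}|>1-\delta\text{ for some }j\ne k\}.
\end{equation}
They also observed that repeating columns shifts the limit. Shao and Zhou
\cite{SZ} and Xiao and Wu \cite{XW} obtained non-Gaussian versions, again under
conditions that prevent extremes from clustering. Boucher, Chauveau and Zani
\cite{BCZ}, whose paper is our starting point, kept the three assumptions and
extended \eqref{classical} to matrices with a transition band:
\begin{equation}\label{transition}
r_{kj}=\epsilon_n\ \text{ if }\tau\le|k-j|\le\tau+K,\qquad
r_{kj}=0\ \text{ if }|k-j|>\tau+K .
\end{equation}
Stronger dependence has been treated in specific models, namely equicorrelated
\cite{FJ,HJPQ} and autoregressive or Toeplitz \cite{JP}, with $\log p$ at most a
small power of $n$. For stationary Gaussian arrays, Hsing, H\"usler and Reiss
\cite{HHR} showed that correlations tending to one at a prescribed rate produce an
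extremal index.

For unstructured $R$, the available tools are the high-dimensional central limit
theorem and the multiplier bootstrap \cite{CCK13,DZ}, whose sharpest current forms
are in \cite{CCKK,LM}. They do not identify a limit law. They also restrict the
dimension: even for bounded summands, normal approximation of maxima requires
$\log p=o(n^{1/3})$ in general \cite{CCKK}.

Our purpose is to remove the restriction on the dimension, the correlation gap and
the band structure together. Large correlations then occur in clusters of
unbounded size and arbitrary shape, and the probability of a cluster has no usable
formula. Two observations replace such a formula. First, changing signs in one
factor of each scalar product leaves the law of a typical cluster almost
unchanged. Second, the expected number of clusters is a concave function of the
tail probability of one pair, while Gaussian isoperimetry forces it to grow at
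least linearly. Hence it is asymptotically linear, which gives the Gumbel law.

Several ingredients have precedents. We use the Chen--Stein method \cite{AGG} in
the coupling form of \cite{BHJ}. The concavity is a spherical analogue of a known
monotonicity property of the density of a Gaussian maximum, see \cite{CCK15}.
Identifying an exponential intensity through a small independent perturbation is
an idea of \cite{RA,BL}. Effective numbers of tests are used as an empirical
device in genetics \cite{DK}.

Section \ref{results} states the results and Section \ref{num} explains how to use
them. Section \ref{proofs} contains the proofs, except for five technical lemmas
which are proved in Section \ref{tech}. Limits are taken as $n\to\infty$, and all
objects may depend on $n$. We write $u_n\asymp v_n$ when $u_n/v_n$ stays between
two positive constants, and
\[
H=\min(n,\log p).
\]

\section{Main results}\label{results}

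\begin{defn}
Let $E$ be a set of unordered pairs of distinct indices in $\{1,\dots,p\}$. We set
\[
L_E=\max_{\{k,j\}\in E}T_{kj},\qquad
T_{kj}=\frac{|\rho_{kj}-r_{kj}|}{1-r_{kj}\rho_{kj}}
=\tanh|\artanh\rho_{kj}-\artanh r_{kj}|,
\]
with $T_{kj}=0$ if $|r_{kj}|=1$. The set $E$ is \emph{null} if $r_{kj}=0$ on $E$;
then $L_E=\max_E|\rho_{kj}|$. A \emph{sign matrix} is a diagonal $(d,d)$-matrix
with entries $\pm1$. For a null set $E$ and a sign matrix $S$, let
\[
L_E^S=\max_{\{k,j\}\in E}|\rho(X^k,SX^j)| .
\]
\end{defn}

Taking $S$ uniform and independent of the data defines the bootstrap distribution
function $\widehat F(t)=\PP(L_E^S\le t\mid\mathbb X)$. We fix $\kappa\in(0,1)$ and
consider the following hypotheses.
\begin{description}
\item[Hyp 1:] $p\to\infty$ and $|E|\ge p^{1+\kappa}$.
\item[Hyp 2:] $\|R\|\le p^{a}$.
\item[Hyp 3:] $\log\|R\|=o(H)$.
\end{description}
If $R$ is $\tau$-banded and $\tau\le p/2$, then $L_{n,\tau}=L_E$ for a null set
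with $|E|\ge p^2/8$, and $\|R\|<2\tau$.

\begin{thm}\label{boot}
There is $a=a(\kappa)>0$ such that, if Hyp 1 and Hyp 2 hold and $E$ is null, then
\[
\sup_t\big|\widehat F(t)-\PP(L_E\le t)\big|\overset{\PP}{\longrightarrow}0,
\]
and $\widehat F(L_E)$ converges in law to the uniform distribution on $[0,1]$.
\end{thm}

There is no upper bound on $p$: it may be $e^{n}$ or $e^{e^n}$. Sign flips are
exact for sums of symmetric random vectors (see \cite{ABR}), but the vector of
products $(X_i^kX_i^j)_{\{k,j\}\in E}$ is not symmetric in general. For instance,
the product of its coordinates along a triangle of $E$ is nonnegative. The
exponent $a$ given by the proof is small, and we do not know its best value.

We now identify the law. Let $q(t)$ be the probability that the empirical
correlation of two independent columns exceeds $t$ in absolute value:
\[
q(t)=c_d\int_t^1(1-x^2)^{(d-3)/2}dx,\qquad q(0)=1 .
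\]

\begin{thm}\label{gumbel}
Assume Hyp 1 and Hyp 3; the set $E$ need not be null. There are deterministic
numbers $M=M(n,R,E)$, with $c(\kappa)|E|/\|R\|^2\le M\le|E|$, such that
\begin{equation}\label{expo}
\PP\big(Mq(L_E)>y\big)\longrightarrow e^{-y}\qquad\text{for all }y>0 .
\end{equation}
Consequently, with $Z$ as in \eqref{classical},
\begin{equation}\label{limit}
-(n-2)\log(1-L_E^2)-2\log(2M)+\log\Big(\frac n4\big(1-M^{-2/n}\big)\Big)\law Z,
\end{equation}
and a suitable affine normalization of $L_E$ converges to the Gumbel law.
\end{thm}

Thus $L_E$ behaves like the largest of $M$ independent correlations. The number
$M$ is defined by $\Lambda(1/M)=1$, with $\Lambda$ given in \eqref{Lambda}. If
$M\sim p^2/2$ and $\log p=o(\sqrt n)$, then \eqref{limit} is \eqref{classical}.
If $E$ contains all pairs, the theorem gives the limit law of the largest error of
the empirical correlation matrix under Hyp 3 alone (see also Remark
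\ref{maxnorm}).

Neither of the two terms in $H$ can be improved.

\begin{thm}\label{sharp}
Let $p\to\infty$, $\tau\le p/2$ and $\liminf(\log\tau)/H>0$. There are
$\tau$-banded correlation matrices with $\|R\|\le\tau$ for which $L_{n,\tau}$
satisfies \eqref{expo} for no choice of $M$, and has a Gumbel limit under no
affine normalization.
\end{thm}

The proof also applies along subsequences. Hence, for $\tau\le p/2$, \emph{the
$\tau$-coherence is asymptotically Gumbel for every sequence of $\tau$-banded
matrices if and only if $\log\tau=o(\min(n,\log p))$}. Theorem \ref{boot} remains
valid beyond this threshold.

Finally, we return to the model of \cite{BCZ}.

\begin{cor}\label{cor}
Let $R$ satisfy \eqref{transition}, with $p\to\infty$, $\log p=o(n)$,
$\tau=p^{o(1)}$ and
\[
\epsilon_n\sqrt{n/\log p}\to\gamma,\quad |\gamma|<2-\sqrt2,\qquad
K=O(p^\nu),\quad 0\le\nu<\tfrac12\gamma^2-2|\gamma|+1 .
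\]
Whatever the entries of the central band, $L_{n,\tau}$ satisfies \eqref{limit}
with $M=p^{2-o(1)}$. If \eqref{gap} holds as well, then $M\sim p^2/2$.
\end{cor}

This contains the theorem of \cite{BCZ}, which requires \eqref{gap},
$\log p=o(n^{1/3})$ and
$\nu<\min\big(\frac13(\frac12\gamma^2-2|\gamma|+1),\,\delta^2(2-\delta)^2/36\big)$.

\section{Numerical aspects}\label{num}

Without the gap \eqref{gap}, $M$ can be as small as a constant times
$p^2/\tau^2$. Critical values taken from \eqref{classical} are then far too
conservative. Theorem \ref{boot} gives a test of $\tau$-bandedness that needs no
estimate of $M$ or of $R$.
\begin{enumerate}
\item Compute the vectors $X^k$, for instance by the Helmert transform, and
normalize them.
\item Draw independent uniform sign matrices $S_1,\dots,S_B$ and compute
$L_E^{S_1},\dots,L_E^{S_B}$, where $E=\{\{k,j\}:|k-j|\ge\tau\}$.
\item Reject if the proportion of these values exceeding $L_{n,\tau}$ is at most
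the nominal level.
\end{enumerate}
Under Hyp 2 and $\tau\le p/2$, the size of this test tends to the nominal level as
soon as $B\to\infty$. Each replication costs one computation of a coherence. It
can be carried out by packets of columns as in \cite{BCZ}, so that no
$(p,p)$-matrix is stored. Our results are asymptotic and concern Gaussian data; we
report no simulations.

\section{Proof of the main results}\label{proofs}

We first count clusters in an auxiliary model, in which the two factors of each
correlation come from independent matrices. The Chen--Stein method then shows that
this count governs both $L_E$ and $L_E^S$, which proves Theorem \ref{boot}.
Theorems \ref{gumbel} and \ref{sharp} follow from a study of the count as a
function of the threshold.

\subsection{Notations and preliminary lemmas}

After rescaling the columns we have $X^k=Gv_k$. Here $G$ is a matrix with $d$ rows
and independent standard Gaussian entries, and the $v_k$ are unit vectors with
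Gram matrix $R$. For every unit vector $w$,
\begin{equation}\label{bessel}
\sum_l\langle v_l,w\rangle^2\le\|R\| .
\end{equation}
The constants $c,C>0$ may depend on fixed parameters, and inequalities are meant
for large $n$. The \emph{line angle} of $x$ and $y$ is
$\arccos|\rho(x,y)|\in[0,\pi/2]$. For independent columns, its distribution
function is $Q(\theta)=q(\cos\theta)$. A level $u=q(t)=Q(\theta)$ is
\emph{admissible} if $p^{-4}\le u\le p^{-1/2}$.

We use two classical inequalities for $G$.
\begin{itemize}
\item \emph{Hypercontractivity} (\cite{Nel}, \cite[Chapter 5]{Jan}). Let $P,P'$ be
orthogonal projections with $\|PP'\|\le r$. If the events $A,A'$ depend on $GP$
and $GP'$ respectively, then
\begin{equation}\label{hyper}
\PP(A\cap A')\le\big(\PP(A)\PP(A')\big)^{1/(1+r)} .
\end{equation}
\item \emph{Isoperimetry} \cite{Bor}. Let $\overline\Phi$ be the standard normal
tail. If a Borel set has Gaussian measure $\overline\Phi(w)$, then its Euclidean
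$h$-neighbourhood has measure at least
\begin{equation}\label{iso}
\overline\Phi(w-h)\ge e^{wh-h^2/2}\,\overline\Phi(w).
\end{equation}
\end{itemize}

\begin{lem}\label{tail}
\begin{enumerate}
\item[(a)] Both $q(t)$ and $\PP(T_{kj}>t)$ are at most $(1-t^2)^{(d-1)/2}$,
whatever $r_{kj}$ is.
\item[(b)] If $t=\cos\theta$ and $dt^2\to\infty$, then
\[
q(t)\sim\sqrt{\frac2{\pi d}}\,\frac{(1-t^2)^{(d-1)/2}}t,\qquad
-(\log q)'(t)\sim\frac{dt}{1-t^2},\qquad (\log Q)'(\theta)\sim d\cot\theta .
\]
\item[(c)] If $u=q(t)$ is admissible, then $dt^2\asymp H$, $dt^2\le3\log(1/u)$ and
$(1-t^2)^{d/2}=u^{1+o(1)}$. For fixed $b>0$,
$q(t\pm p^{-b}/\sqrt d)=u(1+O(p^{-b/2}))$.
\end{enumerate}
\end{lem}

For unit vectors $v,w$ with $r=\langle v,w\rangle$ and a sign matrix $S$, put
\[
T^S(v,w)=\frac{|\rho(Gv,SGw)-r|}{1-r\rho(Gv,SGw)} .
\]
This notation is used only when $S=I$ or $r=0$. It is symmetric in $v,w$. If
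$r=0$, the tail of $T^S(v,w)$ is exactly $q$.

\begin{lem}\label{pert}
Fix $b\in(0,1]$ and let $\delta_n=p^{-b/2}/\sqrt d$. Suppose that $|v-v'|$,
$|w-w'|$, $|\langle v,w\rangle|$ and $|\langle v',w'\rangle|$ are at most
$p^{-b}$. Then
\[
\PP\big(|T^S(v,w)-T^S(v',w')|>\delta_n\big)\le p^{-10}.
\]
Moreover, for admissible $u=q(t)$,
\[
\PP(T^S(v,w)>t)\le2u,\qquad \PP\big(|T^S(v,w)-t|\le\delta_n\big)\le up^{-b/5}.
\]
\end{lem}

\begin{lem}\label{signs}
Let $(X,X')$ and $(Y,Y')$ be two independent pairs of standard Gaussian vectors in
$\RR^d$, each with an orthogonally invariant joint law. If $S$ is a sign matrix
with $|\tr S|=o(\sqrt{dH})$ and $u=q(t)$ is admissible, then
\[
\PP\big(|\rho(X,Y)|>t,\ |\rho(X',SY')|>t\big)\le u^{6/5}.
\]
\end{lem}

\begin{lem}\label{concave}
Let $(x_k)$ and $(y_j)$ be two independent finite families of nonzero random
vectors in $\RR^d$, the second with an orthogonally invariant joint law. For
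$\beta=(k,j)$, let $\vartheta_\beta$ be the line angle of $x_k$ and $y_j$. Fix
$\alpha$, and let $A$ be an intersection of events of the form
$\{\vartheta_\alpha\le\vartheta_\beta\}$ or
$\{\vartheta_\alpha<\vartheta_\beta\}$. Then
$\PP(\vartheta_\alpha\le\theta,\,A)$ is a continuous concave function of
$u=Q(\theta)\in[0,1]$.
\end{lem}

\begin{lem}\label{noise}
Let $0<\sigma\le\eps\le1/20$. Let $X,X_0$ be jointly Gaussian standard vectors in
$\RR^d$ with cross-covariance $\sqrt{1-\sigma^2}\,I$, and let $y$ be an
independent unit vector. Denote by $\vartheta,\vartheta_0$ the line angles of $y$
with $X,X_0$, and by $\phi$ the angle between $X$ and $X_0$. The event
\[
\cG=\big\{|X|\ge(1-\eps)\sqrt d,\ \ \phi\le\pi/2,\ \
|\sin\phi-\sigma|\le\eps\sigma\big\}
\]
satisfies $\PP(\cG^c)\le Ce^{-c\eps^2d}$ with absolute constants. There is a
variable $\xi$, distributed as a coordinate of a uniform unit vector of
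$\RR^{d-1}$, with the following properties.
\begin{enumerate}
\item[(a)] $(y,X/|X|)$, $(|X|,\phi)$ and $\xi$ are independent.
\item[(b)] On $\cG$, for every $\theta\in[4\sigma,\pi/2]$ with
$\vartheta\le\theta$, we have
$\vartheta_0\le\theta-\xi\sin\phi+\cot\theta\sin^2\phi$.
\item[(c)] If $e$ is the normalized projection of $y$ on $X_0^\perp$, then
\[
|\langle X,e\rangle|\sin\vartheta_0
=|X|\sin\phi\,|\cos\vartheta\sin\phi-\xi\sin\vartheta\cos\phi| .
\]
\end{enumerate}
\end{lem}

Lemma \ref{tail}, with $d-1$ in place of $d$, applies to $\xi$. In particular,
\begin{equation}\label{xitail}
\PP(|\xi|>w)\le(1-w^2)^{(d-2)/2}\le e^{-(d-2)w^2/2}.
\end{equation}

\subsection{Auxiliary variables}\label{aux}

Assume Hyp 1 and Hyp 2, with $a\le\kappa/40$. A quantity is called \emph{small} if
it is $O(p^{Ca-c})$, with $c,C$ depending only on $\kappa$. Finitely many such
bounds occur, and we choose $a$ so that all of them tend to zero. Set
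\[
r_0=\frac\kappa{30},\qquad \eta=p^{-\kappa/10},\qquad b=\frac\kappa{40},\qquad
\Delta=\frac{\|R\|}{r_0^2},\qquad \cN(k)=\{l:|r_{kl}|\ge r_0\}.
\]
By \eqref{bessel}, $|\cN(k)|\le\Delta$. A pair $\{k,j\}\in E$ is \emph{regular} if
$|r_{k'j'}|\le\eta$ for all $k'\in\cN(k)$ and $j'\in\cN(j)$. In that case $\cN(k)$
and $\cN(j)$ are disjoint. Let $E'$ be the set of regular pairs, with a fixed
total order. By \eqref{bessel} again,
\begin{equation}\label{irregular}
|E\setminus E'|\le p\Delta^3\eta^{-2}=O(p^{3a-4\kappa/5}|E|).
\end{equation}

Let $\vec E$ be the set of ordered pairs $(k,j)$ with $\{k,j\}\in E'$. We say that
$(k,j)$ and $(k',j')$ are \emph{neighbours}, and write $(k,j)\sim(k',j')$, if
$k'\in\cN(k)$ and $j'\in\cN(j)$. Two elements of $E'$ are neighbours if they have
orientations that are neighbours. The neighbours of $\{k,j\}$ correspond
bijectively to those of $(k,j)$, and there are at most $\Delta^2$ of them, the
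pair itself included.

Every $A\subset\vec E$ is now a graph. Its components that are cliques are called
\emph{clusters}, and $\df A$ is the number of its vertices that lie in no cluster.

Let $(Y^j)$ be an independent copy of $(X^j)$. For $\alpha=(k,j)\in\vec E$, let
$\vartheta_\alpha$ be the line angle of $X^k$ and $Y^j$, and put
$\cX(\theta)=\{\alpha:\vartheta_\alpha\le\theta\}$. Call $\alpha$ a \emph{local
minimum} if $\vartheta_\alpha\le\vartheta_\beta$ for all $\beta\sim\alpha$, with
strict inequality when $\beta$ precedes $\alpha$. Each cluster of $\cX(\theta)$
contains exactly one local minimum. Define
\begin{equation}\label{Lambda}
\Lambda(u)=\tfrac12\,\EE\,\#\{\text{local minima in }\cX(\theta)\},
\qquad u=Q(\theta).
\end{equation}

\begin{prop}\label{intensity}
The function $\Lambda$ is continuous, nondecreasing and concave, and
$\Lambda(u)\le|E|u$. Uniformly in $u=Q(\theta)\le|E|^{-3/4}$,
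\begin{equation}\label{defect}
\EE\df\cX(\theta)\to0,\qquad \Lambda(u)\ge\frac{|E|u}{2\Delta^2}-o(1).
\end{equation}
\end{prop}

\begin{proof}
The first sentence follows from Lemma \ref{concave} and
$\EE|\cX(\theta)|=2|E'|u$. Suppose that $(k,j)\not\sim(k',j')$, say
$|r_{jj'}|<r_0$. Applying \eqref{hyper} conditionally on $X$, we see that both
pairs lie in $\cX(\theta)$ with probability at most $u^{2/(1+r_0)}$. In a
connected graph that is not a clique, every vertex belongs to an induced path with
three vertices. Hence
\[
\EE\df\cX(\theta)\le6|E|\Delta^4u^{2/(1+r_0)},
\]
which is small. The lower bound follows, since a cluster has at most $\Delta^2$
elements and $|E'|\sim|E|$.
\end{proof}

To pass from $\mathbb X$ to this model, we use the following operation. Take two
lists of at most $\Delta$ vectors $v_l$, such that all scalar products between the
lists are at most $\eta$ in absolute value. Let $A$ be their joint Gram matrix and
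$A'$ its block diagonal part. By \cite[Theorem X.1.1]{Bha},
\[
\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}\le(\Delta\eta)^{1/2}\le p^{-b}.
\]
Lemma \ref{pert} therefore applies to the columns of these square roots. It gives
a coupling with a model in which the two groups of Gaussian columns are
independent and keep their laws. In this coupling, each statistic $T^S$ between
the groups moves by at most $\delta_n$, except with probability $p^{-10}$. We call
this \emph{separating} the two lists.

\subsection{Chen--Stein method for the clusters}

We write $L_E^I=L_E$, whether or not $E$ is null.

\begin{prop}\label{poisson}
Assume Hyp 1 and Hyp 2. Let $m\in\{1,2\}$ and let $(S_i)_{i\le m}$ be
deterministic sign matrices. Suppose that $E$ is null, or that $m=1$ and $S_1=I$.
If $m=2$, suppose that $|\tr S_1S_2|=o(\sqrt{dH})$. Then
\[
\sup_{t\in[0,1]}\Big|\PP\Big(\max_{i\le m}L_E^{S_i}\le t\Big)
-e^{-m\Lambda(q(t))}\Big|\longrightarrow0 .
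\]
\end{prop}

By Proposition \ref{intensity}, $\Lambda(p^{-3})\to0$ and
$\Lambda(p^{3a}/|E|)\to\infty$. By monotonicity, it is enough to consider
\[
p^{-3}\le u=q(t)\le p^{3a}/|E| .
\]
By Lemma \ref{tail}, the statistic of any pair exceeds $t$ with probability at
most $up^{o(1)}$. In view of \eqref{irregular}, we may replace $E$ by $E'$.

For $\alpha=\{k,j\}\in E'$, call $(\alpha,i)$ an \emph{exceedance} if
$T^{S_i}(v_k,v_j)>t$. Declare $(\alpha,i)$ and $(\beta,i')$ neighbours if
$\alpha\sim\beta$ and $i=i'$. Let $I_{\alpha,i}$ be the indicator that
$(\alpha,i)$ is an exceedance and that none of its earlier neighbours is one. The
sum $W=\sum I_{\alpha,i}$ vanishes exactly when there is no exceedance. We shall
prove that $\lambda_n=\EE W$ satisfies
\[
\lambda_n=m\Lambda(u)+o(1),\qquad \PP(W=0)=e^{-\lambda_n}+o(1).
\]

\subsubsection{Computation of $\lambda_n$}

Let $\alpha=\{k,j\}$, and separate $\cN(k)$ from $\cN(j)$. After separation,
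multiplying the second group of columns by $S_i$ does not change the joint law.
By Lemma \ref{pert}, $\EE I_{\alpha,i}$ is thus within
$\Delta^2(up^{-b/5}+p^{-10})$ of the probability that $(k,j)$ belongs to
$\cX(\theta)$ and has no earlier neighbour there. The sum of these errors is
small. Each cluster of $\cX(\theta)$ contains exactly one element with no earlier
neighbour in $\cX(\theta)$, and exactly one local minimum. The numbers of elements
of these two kinds therefore differ by at most $\df\cX(\theta)$. Since every pair
has two orientations, $\lambda_n=m\Lambda(u)+o(1)$.

\subsubsection{Joint exceedances}

We claim that, for $\alpha,\beta\in E'$,
\begin{equation}\label{twopoint}
\PP\big((\alpha,i),(\beta,i')\text{ are exceedances}\big)\le
\begin{cases}
Cu^{2-6r_0}&\text{if }\alpha\not\sim\beta,\\
Cu^{6/5}&\text{if }\alpha\sim\beta\text{ and }i\ne i'.
\end{cases}
\end{equation}
Write $\alpha=\{k,j\}$ and $\beta=\{k',j'\}$. There are three cases.

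If the four correlations between $\alpha$ and $\beta$ are less than $r_0$ in
absolute value, the projections on the two planes satisfy
$\|PP'\|\le2r_0/(1-\eta)\le3r_0$. Each event has probability at most $2u$, and
\eqref{hyper} gives the claim.

If $\alpha\not\sim\beta$ and the first case does not occur, label the indices so
that $|r_{kk'}|\ge r_0$. Then $|r_{jj'}|<r_0$. Since both pairs are regular, we can
separate $(k,k')$ from $(j,j')$. Applying \eqref{hyper} conditionally on the first
group gives the bound $q(t-\delta_n)^{2/(1+r_0)}+2p^{-10}$, and
$q(t-\delta_n)\le2u$.

If $\alpha\sim\beta$ and $i\ne i'$, separate $\cN(k)$ from $\cN(j)$ and multiply
the second group by $S_i$. Then apply Lemma \ref{signs} with $S=S_1S_2$ at the
threshold $t-\delta_n$.

\subsubsection{The coupling}

Let $f(l)=\int_0^1x^{l-1}e^{-\lambda_nx}dx\in[0,1]$ for $l\ge1$, and $f(0)=0$.
This function solves Stein's equation
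$\lambda_nf(l+1)-lf(l)=\ind_{l=0}-e^{-\lambda_n}$.

For $\alpha=\{k,j\}$, let $P$ be the projection on the span of
$\{v_l:l\in\cN(k)\cup\cN(j)\}$. With $G^*$ an independent copy of $G$, put
$G^\alpha=G(I-P)+G^*P$. Then $G^\alpha$ has the law of $G$, and
$I_{\alpha,i}(G^\alpha)=I_{\alpha,i}(G^*)$. It follows that
\begin{align}
|\PP(W=0)-e^{-\lambda_n}|
&=\Big|\sum_{\alpha,i}\EE\, I_{\alpha,i}(G^*)
\big[f(W(G)+1)-f(W(G^\alpha))\big]\Big|\notag\\
&\le\sum_{\alpha,i}\PP\big(I_{\alpha,i}(G^*)=1,\ W(G^\alpha)\ne W(G)+1\big).
\label{stein}
\end{align}

Say that a pair is \emph{touched} if one of its indices $l$ satisfies
$|Pv_l|\ge\eta$. As $P$ has rank at most $2\Delta$, \eqref{bessel} shows that at
most $D=2p\Delta^2\eta^{-2}$ pairs are touched. They include all neighbours of
neighbours of $\alpha$. On $\{I_{\alpha,i}(G^*)=1\}$, consider three events:
\begin{enumerate}
\item[(i)] some touched pair gives an exceedance for $G$;
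\item[(ii)] some $(\beta,i')$ with $\beta$ untouched is an exceedance for exactly
one of $G$ and $G^\alpha$;
\item[(iii)] the touched exceedances for $G^\alpha$ do not form a clique.
\end{enumerate}
If none occurs, the exceedances for $G^\alpha$ are those for $G$, together with
one clique that contains $(\alpha,i)$ and is not adjacent to them. Then
$W(G^\alpha)=W(G)+1$.

Since $G$ and $G^*$ are independent, (i) contributes at most $C|E|Du^2$ to
\eqref{stein}.

For (ii), note that $Gv_l$ and $G^\alpha v_l$ are the images of $(v_l,0)$ and
$((I-P)v_l,Pv_l)$ under the matrix $(G,G^*)$. These two families of vectors have
the same Gram matrix, and corresponding vectors are at distance $\sqrt2|Pv_l|$.
By Lemma \ref{pert}, outside an event of probability $p^{-10}$, an untouched pair
can change status only if its statistic for $G$ is within $\delta_n$ of $t$. This
last event is independent of $G^*$. The contribution of (ii) is thus at most
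$C|E|^2(u^2p^{-b/5}+p^{-10})$.

In case (iii), either a touched exceedance is not a neighbour of $(\alpha,i)$, or
two neighbours of $(\alpha,i)$ are exceedances without being neighbours of each
other. By \eqref{twopoint}, the contribution is at most
$C|E|\big((D+\Delta^4)u^{2-6r_0}+\Delta^2u^{6/5}\big)$.

All these terms are small, because $|E|u\le p^{3a}$ and
\[
|E|Du^{2-6r_0}=O\big(p^{Ca}\,p^{1+\kappa/5}|E|^{-1+6r_0}\big)
=O\big(p^{Ca-2\kappa/5}\big).
\]
This proves Proposition \ref{poisson}.\qed

\subsection{Proof of Theorem \ref{boot}}

Let $S,S'$ be independent uniform sign matrices. By Chebyshev's inequality,
$|\tr SS'|\le\sqrt d\,H^{1/4}$ with probability at least $1-H^{-1/2}$. Proposition
\ref{poisson} holds for every sequence of sign matrices satisfying this bound,
hence uniformly over them. With $F(t)=e^{-\Lambda(q(t))}$, we obtain, uniformly in
$t$,
\begin{gather*}
\PP(L_E\le t)=F(t)+o(1),\qquad \EE\widehat F(t)=F(t)+o(1),\\
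\EE\widehat F(t)^2=\PP(L_E^S\le t,\ L_E^{S'}\le t)=F(t)^2+o(1).
\end{gather*}
Thus $\sup_t\EE(\widehat F(t)-F(t))^2\to0$. The function $F$ is continuous and
increases from $o(1)$ to $1$. For a fixed integer $l$, apply the last bound at
points where $F$ equals $1/l,\dots,(l-1)/l$, and use monotonicity between them.
Letting $l\to\infty$ gives $\sup_t|\widehat F(t)-F(t)|\to0$ in probability. Since
$F(L_E)$ is asymptotically uniform, both assertions follow.\qed

\subsection{Proof of Theorem \ref{gumbel}}

Hyp 3 implies Hyp 2 for large $n$. Let $u=1/M$ solve $\Lambda(u)=1$. By
Proposition \ref{intensity},
\[
1\le|E|u\le4\Delta^2=e^{o(H)},
\]
which gives the bounds on $M$. By Proposition \ref{poisson}, \eqref{expo} follows
once we know that $\Lambda(yu)\to y$ for all $y>0$. We shall prove
\begin{equation}\label{growth}
\liminf\Lambda(yu)\ge y\qquad(y>1).
\end{equation}
Concavity gives the rest. Indeed $\Lambda(yu)\le y$ for $y>1$, while for $y<1$
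\[
y\le\Lambda(yu)\le1-(1-y)\big(\Lambda(2u)-1\big).
\]

We work in the auxiliary model. Write $u=Q(\theta)$, $s=\sin\theta$ and
$t=\cos\theta$. Fix $\eps\in(0,1/20]$ and put
\[
\sigma=\eps s,\qquad z=\eps t\sqrt d,\qquad\text{so that }z^2\asymp H .
\]

\medskip\noindent\textbf{Step 1: locating the possible clusters.}
Write $G=\sqrt{1-\sigma^2}\,G_0+\sigma G_1$, with independent standard Gaussian
matrices $G_0,G_1$. Let $\cF$ be the $\sigma$-field generated by $G_0$ and $Y$.
For $\alpha=(k,j)$, apply Lemma \ref{noise} to $X^k$, $G_0v_k$ and $Y^j/|Y^j|$,
and define
\[
A_\alpha=\{\vartheta_\alpha\le\theta\}\cap\cG\cap\{|\xi|\le\eps^2t\}.
\]
By Lemma \ref{noise}(a) and \eqref{xitail},
\begin{equation}\label{lost}
\sum_\alpha\PP(\vartheta_\alpha\le\theta,\ A_\alpha^c)
\le C|E|u\,e^{-cH}\longrightarrow0 .
\end{equation}
Let $\cX_0$ be the set of $(k,j)\in\vec E$ for which the line angle of $G_0v_k$
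and $Y^j$ is at most $\theta_0=\theta+2\eps^2st$. This set is $\cF$-measurable and
has the law of $\cX(\theta_0)$. By Lemma \ref{noise}(b), $A_\alpha$ implies
$\alpha\in\cX_0$. By Lemma \ref{tail},
\[
Q(\theta_0)\le ue^{3\eps^2dt^2}\le u^{1-9\eps^2}\le|E|^{-3/4},
\]
so $\EE\df\cX_0\to0$. For a cluster $\mathcal C$ of $\cX_0$, let
$A_{\mathcal C}=\bigcup_{\alpha\in\mathcal C}A_\alpha$. A clique contains at most
one local minimum. Together with \eqref{lost}, this gives
\begin{equation}\label{before}
2=2\Lambda(u)\le\EE\sum_{\mathcal C}\PP(A_{\mathcal C}\mid\cF)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: each cluster is conditionally rare.}
For $\alpha=(k,j)$, the vector $e$ of Lemma \ref{noise}(c) is $\cF$-measurable and
orthogonal to $G_0v_k$. Hence
$\zeta_\alpha=\langle X^k,e\rangle/\sigma=\langle G_1v_k,e\rangle$ is standard
normal given $\cF$. On $A_\alpha$ we have $\sin\vartheta_0\le(1+\eps)s$ and
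\[
\cos\vartheta\sin\phi-\xi\sin\vartheta\cos\phi
\ge(1-\eps)t\sigma-\eps^2ts=(1-2\eps)t\sigma .
\]
Therefore, on $A_\alpha$,
\[
|\zeta_\alpha|\ge\frac{(1-\eps)^2(1-2\eps)}{1+\eps}\,z\ge(1-5\eps)z .
\]
Since $\log\Delta=o(z^2)$, every cluster satisfies
\begin{equation}\label{rare}
\PP(A_{\mathcal C}\mid\cF)\le2\Delta^2\,\overline\Phi((1-5\eps)z)
\le\overline\Phi((1-6\eps)z).
\end{equation}

\medskip\noindent\textbf{Step 3: isoperimetry.}
Fix $x>0$. Moving $G_1$ by at most $x/z$ in Euclidean norm moves each $X^k$ by at
most $x\tan\theta/\sqrt d$. On $A_\alpha$ we have $|X^k|\ge(1-\eps)\sqrt d$. As
$\tan\theta/d\to0$, the new value of $\vartheta_\alpha$ is at most
\[
\theta'=\theta+(1+2\eps)\,x\tan\theta/d .
\]
Apply \eqref{iso} to $G_1$, conditionally on $\cF$. By \eqref{rare},
\begin{equation}\label{expand}
\PP\big(\mathcal C\cap\cX(\theta')\ne\emptyset\mid\cF\big)
\ge e^{(1-6\eps)x-x^2/(2z^2)}\,\PP(A_{\mathcal C}\mid\cF).
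\end{equation}
The factor on the right does not depend on the shape of $\mathcal C$.

\medskip\noindent\textbf{Step 4: conclusion.}
By Lemma \ref{tail}(b), $Q(\theta')\le e^{(1+3\eps)x}u$. Choose one element of
$\cX(\theta')$ in each cluster of $\cX_0$ that meets this set. No two chosen
elements are neighbours, so each cluster of $\cX(\theta')$ contains at most one of
them. By \eqref{defect}, their expected number is at most
$2\Lambda(Q(\theta'))+o(1)$. Combining this with \eqref{before} and
\eqref{expand}, we get
\[
\liminf\Lambda\big(e^{(1+3\eps)x}u\big)\ge e^{(1-6\eps)x}.
\]
Take $x=\log y/(1+3\eps)$ and let $\eps\to0$. This proves \eqref{growth}, and
hence \eqref{expo}.

By \eqref{expo} and Lemma \ref{tail}(c), $L_E^2/(1-M^{-2/n})\to1$ in probability.
By Lemma \ref{tail}(b), the left side of \eqref{limit} equals
$-2\log(Mq(L_E))-\log(8\pi)+o_\PP(1)$, which converges in law to $Z$. The same
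lemma gives $-\log(Mq(L_E))=\frac{dt}{1-t^2}(L_E-t)+o_\PP(1)$, which is the affine
normalization.\qed

\begin{rem}\label{maxnorm}
If $\log p=o(n)$, Theorem \ref{gumbel} also holds for
$\max_E|\rho_{kj}-r_{kj}|$. For regular pairs,
$|\rho_{kj}-r_{kj}|=T_{kj}(1+O(\eta))$, and this factor is negligible by Lemma
\ref{tail}(c). For the other pairs, $|\rho_{kj}-r_{kj}|\le T_{kj}/(1-T_{kj})$. As
$t\to0$, each of them still exceeds $t$ with probability at most $up^{o(1)}$, and
\eqref{irregular} applies.
\end{rem}

\subsection{Proof of Theorem \ref{sharp}}

We construct groups of columns whose exceedance probability grows less than
linearly in $u$, and mix them with isolated columns.

Fix $c_0\in(0,1/10]$ with $\log\tau\ge3c_0H$. Let
$u_1=e^{2c_0H}p^{-2}=Q(\theta_1)$, $s=\sin\theta_1$ and $t=\cos\theta_1$. We have
$(\log\cot\theta)'=-1/(\sin\theta\cos\theta)$, and $\sin\theta\cos\theta$ is
$1$-Lipschitz. Hence
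\begin{equation}\label{cot}
(1-y)\cot\theta_1\le\cot(\theta_1+yst)\le\frac{\cot\theta_1}{1+y},
\qquad0\le y\le\tfrac12 .
\end{equation}
Lemma \ref{tail}(b) applies throughout this range. Fix $x\in(0,1/4]$ so small that
$\theta_2=\theta_1+xst$ satisfies $u_2=Q(\theta_2)\le e^{2c_0H}u_1$. Then fix a
sufficiently small $\eps>0$ and put
\[
\sigma=\eps^3s,\qquad w=\eps^2t,\qquad N=\lceil e^{dw^2/2}\rceil,\qquad
\lambda=\sigma w,\qquad \Omega=\lambda d\cot\theta_1\asymp H .
\]
We take $\eps$ small enough that $N\le e^{c_0H/2}$, and that
$\PP(\cG^c)\le N^{-2}$ in Lemma \ref{noise}. For $\theta\ge\theta_1$, the term
$\cot\theta\sin^2\phi$ in Lemma \ref{noise}(b) is at most $2\eps\lambda$.

A \emph{cloud} with centre $U$ is a family of $N$ columns
$\sqrt{1-\sigma^2}\,U+\sigma U_i$, where $U,U_1,\dots,U_N$ are independent
standard Gaussian vectors. For $u=Q(\theta)$, let $V_1(u)$ be the probability that
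some column of a cloud has line angle at most $\theta$ with one independent
column. Let $V_2(u)$ be the corresponding probability for two independent clouds.
Decomposing according to the first pair with the smallest angle, Lemma
\ref{concave} shows that $V_1$ and $V_2$ are concave. Hence
\[
g(u)=\max\Big(V_1(u)/u,\ \sqrt{V_2(u)/u}\Big)\in[1,N]
\]
is nonincreasing.

\medskip\noindent\textbf{Lower bound on $g(u_1)$.}
Apply Lemma \ref{noise} with $X=U$ and with $X_0$ equal to each column of the
cloud. The resulting $\xi_1,\dots,\xi_N$ are independent, and
$\PP(\xi_i\ge(1-\eps)w)\ge N^{-(1-\eps)}$ by Lemma \ref{tail}(b). With probability
tending to one, all $N$ events $\cG$ occur and some $\xi_i$ is at least
$(1-\eps)w$. This remains true conditionally on the line angle of $U$ with the
independent column. If that angle is at most $\theta_1+(1-4\eps)\lambda$, Lemma
\ref{noise}(b) then gives a column of the cloud at angle at most $\theta_1$. Thus
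$V_1(u_1)\ge\frac12Q(\theta_1+(1-4\eps)\lambda)$, and \eqref{cot} yields
\[
\log g(u_1)\ge(1-5\eps)\Omega .
\]

\medskip\noindent\textbf{Upper bound on $g(u_2)$.}
Now apply Lemma \ref{noise} with $X$ a column of the cloud and $X_0=U$. If this
column is at angle at most $\theta_2$, then $U$ is at angle at most
$\theta_2+(1+3\eps)\lambda$, unless $\cG$ fails or $|\xi|>w$. These exceptions
have conditional probability at most $C/N$. A union bound gives
\[
V_1(u_2)\le Q(\theta_2+(1+3\eps)\lambda)+Cu_2 .
\]
For two clouds we apply the lemma twice, replacing one column after the other by
its centre. This produces independent variables $\xi,\xi'$ and two events $\cG$,
all independent of the angle of the two columns. By \eqref{xitail},
$(d-2)(\xi^2+\xi'^2)/2$ is stochastically dominated by a sum of two independent
standard exponential variables. So $\PP(|\xi|+|\xi'|>2(1+\eps)w)\le N^{-2}$, and
\[
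V_2(u_2)\le Q(\theta_2+2(1+5\eps)\lambda)+3u_2 .
\]
By \eqref{cot}, it follows that $\log g(u_2)\le(1+6\eps)\Omega/(1+x)$.

For $\eps$ small compared with $x$, we obtain $g(u_1)/g(u_2)\ge e^{cH}$. As
$u_2/u_1\le e^{2c_0H}$, one of the points $u=2^iu_1\in[u_1,u_2]$ satisfies
\begin{equation}\label{drop}
g(2u)\le(1-c)g(u).
\end{equation}

\medskip\noindent\textbf{Construction of $R$.}
With this $u$, let $J=\lceil u^{-1/2}\rceil$ and
$\ell=\lceil J/(10g(u))\rceil\asymp J/g(u)$. Cut $\{1,\dots,p\}$ into $J$
intervals whose lengths differ by at most one. These lengths lie between $N$ and
$\tau$. Put a cloud in each of the first $\ell$ and last $\ell$ intervals, and a
single Gaussian column in each other interval, all independently. Fill every
interval by repeating its columns. The resulting $R$ is $\tau$-banded, and
$\|R\|\le\tau$.

Call a pair of intervals \emph{full} if all its pairs of indices enter
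$L_{n,\tau}$. Only $O(J)$ other pairs of intervals contribute to $L_{n,\tau}$, and
they are negligible because $JN^2u\to0$. Let $n_i$ be the number of full pairs
containing exactly $i$ clouds. Two intervals whose ranks differ by more than
$0.6J$ form a full pair, so $n_0\asymp J^2$, $n_1\asymp J\ell$ and
$n_2\asymp\ell^2$.

Fix $y\ge1$ and consider, for each full pair, the event that it contains an
exceedance at level $yu$. Take as dependency neighbourhood the pairs sharing an
interval with it. Conditionally on the shared interval, two such events are
independent, each with probability at most $N^2yu$. In \cite[Theorem 1]{AGG} we
therefore have $b_3=0$ and $b_1+b_2=O(J^3N^4u^2)\to0$. That theorem bounds the
error of the Poisson approximation of the probability of no event by
$b_1+b_2+b_3$, so
\[
\PP(q(L_{n,\tau})>yu)=e^{-\Psi(y)}+o(1),\qquad
\Psi(y)=n_0yu+n_1V_1(yu)+n_2V_2(yu).
\]
At $y=1$ the three terms are bounded. The first is bounded away from zero, and so
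is the one whose $V_i$ attains the maximum in $g(u)$. By concavity and
\eqref{drop},
\begin{equation}\label{Psi}
cy\le\Psi(y)\le Cy\quad(y\ge1),\qquad \Psi(2)\le(2-c)\Psi(1),
\end{equation}
with constants independent of $y$. The last inequality rules out \eqref{expo}.

Suppose finally that $a_n(L_{n,\tau}-b_n)$ tends to the standard Gumbel law, with
$a_n>0$. Define $t_y$ by $q(t_y)=yu$. By Lemma \ref{tail}(b),
$t_1-t_y\sim h_n^{-1}\log y$ for $y>1$, where $h_n=dt_1/(1-t_1^2)$. Hence
\[
\log\frac{\Psi(y)}{\Psi(1)}=(1+o(1))\frac{a_n}{h_n}\log y+o(1).
\]
Taking $y=2$ gives $\limsup a_n/h_n<1$. For a large fixed $y$, this contradicts
the lower bound in \eqref{Psi}.\qed

\subsection{Proof of Corollary \ref{cor}}

We first show that positive semidefiniteness forces $\|R\|\le C\tau$. Let
$w=\tau+K=o(p)$ and write $R=B+\epsilon_nA$, where $A_{kj}=\ind_{|k-j|\le w}$.
Then $\|B\|\le4\tau$ and $\|A\|\le2w+1$, so we may assume that
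$\ell=\lfloor w/4\rfloor\ge3$. The two vectors
\[
x=\ind_{(0,\ell]}\pm\ind_{(3\ell,4\ell]}+\ind_{(6\ell,7\ell]}
\]
satisfy $|x|^2=3\ell$ and $\langle x,Ax\rangle=(3\pm4)\ell^2$. For one of them,
$0\le\langle x,Rx\rangle\le12\tau\ell-|\epsilon_n|\ell^2$. Thus
$|\epsilon_n|\ell\le12\tau$, and $\|R\|\le C\tau$.

Theorem \ref{gumbel} now applies to the null set
$E=\{\{k,j\}:|k-j|>\tau+K\}$. It gives $M=p^{2-o(1)}$ and
$L_E=(2+o_\PP(1))\sqrt{\log p/n}$. In the transition band,
$|\rho_{kj}|\le|\epsilon_n|+T_{kj}$. By the assumption on $\nu$, there is
$x\in(0,2-|\gamma|)$ with $x^2/2>1+\nu$. Lemma \ref{tail}(a) and a union bound
show that, with probability tending to one, all these $T_{kj}$ are at most
$x\sqrt{\log p/n}$. Hence $\PP(L_{n,\tau}=L_E)\to1$.

Under \eqref{gap}, there are $(1-o(1))p^2$ elements $\alpha\in\vec E$ with both
indices outside $\Gamma_{p,\delta}$. Let $u=1/M=Q(\theta)$. For such an $\alpha$
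and any $\beta\ne\alpha$, \eqref{hyper} gives
$\PP(\alpha,\beta\in\cX(\theta))\le u^{2/(2-\delta)}=o(u/\Delta^2)$, as in the
proof of Proposition \ref{intensity}. Therefore
$1=\Lambda(u)\sim p^2u/2$.\qed

\section{Proofs of technical results}\label{tech}

\subsection{Proof of Lemma \ref{tail}}

Let $\psi(t)=c_d(1-t^2)^{(d-1)/2}/t$. Then $\psi'(t)=(d-2+t^{-2})q'(t)$, and
integration over $[t,1]$ gives
\[
(d-1)q(t)\le\psi(t)\le(d-2+t^{-2})q(t).
\]
Since $-q'(t)=t\psi(t)/(1-t^2)$ and $c_d\sim\sqrt{2d/\pi}$, this proves (b). It
also gives $-(\log q)'\ge(d-1)t/(1-t^2)$, which integrates to the bound on $q$ in
(a).

If $u$ is admissible, then $u\to0$, which forces $dt^2\to\infty$. By (b),
\[
-\tfrac d2\log(1-t^2)\sim\log(1/u)\asymp\log p .
\]
This gives the first three assertions of (c). It also gives $1-t^2=p^{-o(1)}$, so
that $|(\log q)'|\le\sqrt d\,p^{o(1)}$ within distance $p^{-b}/\sqrt d$ of $t$.
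The last assertion of (c) follows.

It remains to bound the tail of $T_{kj}$ when $|r_{kj}|<1$. Let $s_1\ge s_2$ be
the singular values of $G$ on the plane of $v_k,v_j$, and put $x=Gv_k$, $y=Gv_j$.
Then
\[
e^{\artanh\rho_{kj}}=\frac{|x||y|+\langle x,y\rangle}{|x\wedge y|}
\le\frac{|x+y|^2}{2|x\wedge y|}
\le\frac{s_1^2\,|v_k+v_j|^2}{2s_1s_2\,|v_k\wedge v_j|}
=\frac{s_1}{s_2}\,e^{\artanh r_{kj}} .
\]
Using this also with $-v_j$, we find $T_{kj}\le(l_1-l_2)/(l_1+l_2)$, where
$l_i=s_i^2$. The joint density of the Wishart eigenvalues $l_1\ge l_2$ is
proportional to $(l_1l_2)^{(d-3)/2}(l_1-l_2)e^{-(l_1+l_2)/2}$. Hence this ratio
has a density proportional to $t(1-t^2)^{(d-3)/2}$, and its tail is
$(1-t^2)^{(d-1)/2}$.\qed

\subsection{Proof of Lemma \ref{pert}}

Put $h=3p^{-b}$ and $r=\langle v,w\rangle$. Suppose first that
$\langle v',w'\rangle=0$ and that $|v-v'|,|w-w'|,|r|\le h$. The six variables
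\begin{gather*}
\langle Gv,SGw\rangle-rd-\langle Gv',SGw'\rangle,\qquad
|Gv|^2-|Gv'|^2,\qquad |Gw|^2-|Gw'|^2,\\
r(|Gv|^2-d),\qquad r(|Gw|^2-d),\qquad r\langle Gv',SGw'\rangle
\end{gather*}
are centred Gaussian polynomials of degree two, with variance $O(dh^2)$. Such a
polynomial exceeds $x$ standard deviations with probability at most $Ce^{-cx}$
\cite[Theorem 6.7]{Jan}. So all six are at most $\sqrt d\,h^{0.9}$ in absolute
value, except with probability $Ce^{-ch^{-0.1}}$. By the chi-square Chernoff
bound, the four squared norms are at least $dh^{0.1}$, except with probability
$4(eh^{0.1})^{d/2}$. Both exceptional probabilities are $o(p^{-10})$, as
$d,p\to\infty$.

Outside these events, let $N=|Gv||Gw|$ and $N'=|Gv'||Gw'|$, and let $\rho,\rho'$
be the two correlations. Since $N$ lies between $|Gv|^2$ and $|Gw|^2$, we have
$|r(N-d)|\le\sqrt d\,h^{0.9}$. Also $|N'/N-1|$ and $|r\rho'|$ are at most
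$h^{0.8}/\sqrt d$. Therefore
\[
\rho-r=\frac{\langle Gv,SGw\rangle-rN}N=\rho'+O(h^{0.8}/\sqrt d).
\]
Division by $1-r\rho=1+O(|r|)$ preserves this estimate, and the error is
$o(\delta_n)$.

If $\langle v',w'\rangle\ne0$, then $S=I$. In that case we compare both pairs with
$(v,w'')$, where $w''$ is the normalized projection of $w$ on $v^\perp$. Finally,
$T^S(v,w'')$ has tail $q$. Comparing $T^S(v,w)$ with it and using Lemma
\ref{tail}(c) gives the last two bounds.\qed

\subsection{Proof of Lemma \ref{signs}}

By invariance, we may replace $S$ by $S_O=O^{-1}SO$, where $O$ is an independent
Haar orthogonal matrix. It then suffices to prove that
$\PP(|\langle x,S_Oy\rangle|>t)\le u^{1/5}$ for all fixed unit vectors $x,y$.

Let $\mu d$ be the number of positive entries of $S$. Since $dt^2\asymp H$, we
have $\mu=\frac12+o(t)$. We can write
\[
S_Oy=(2B-1)y+2\sqrt{B(1-B)}\,e,
\]
where $B$ has the law $\mathrm{Beta}(\mu d/2,(1-\mu)d/2)$ and $e$ is an
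independent uniform unit vector of $y^\perp$. The Cauchy--Schwarz inequality gives
\[
1-\langle x,S_Oy\rangle^2\ge4B(1-B)(1-\xi^2),
\]
where $\xi$ is a coordinate of $e$ in $y^\perp$. Put $s=\sqrt{1-t^2}$ and
$w=\sqrt{1-s}\ge t/\sqrt2$. The event $|\langle x,S_Oy\rangle|>t$ requires
$|\xi|>w$ or $|2B-1|>w$. The first has probability at most $s^{(d-2)/2}$, by
\eqref{xitail}.

For the second, we use the Chernoff bound \cite[Lemma 2.2]{DG}:
\[
\PP(B\le\beta)\le\Big[\Big(\frac\beta\mu\Big)^{\mu}
\Big(\frac{1-\beta}{1-\mu}\Big)^{1-\mu}\Big]^{d/2},\qquad\beta<\mu .
\]
Take $\beta=(1-w)/2$. Since $\mu^\mu(1-\mu)^{1-\mu}\ge\frac12$ and
$w\artanh w\le-\log(1-w^2)=-\log s$,
\[
\PP(2B-1<-w)\le s^{d/4}e^{d(1/2-\mu)\artanh w}=s^{(1/4+o(1))d}.
\]
The upper tail is treated in the same way. As $s^d=u^{1+o(1)}$, the lemma
follows.\qed

\subsection{Proof of Lemma \ref{concave}}

Condition on both families, and apply an independent Haar orthogonal matrix $O$ to
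the second one. Let $x,y$ be the normalized vectors indexed by $\alpha$. We can
write $O=\pm O_1\mathrm{Rot}_\vartheta O_2$ with independent factors. Here $O_2$
is uniform among orthogonal maps sending $y$ to $x$, and $O_1$ is uniform among
those fixing $x$. The map $\mathrm{Rot}_\vartheta$ rotates a fixed plane
containing $x$ by an angle $\vartheta$ with distribution function $Q$.

Then $\vartheta_\alpha=\vartheta$. A rotation by an angle $h$ turns every vector
by at most $|h|$. So, for fixed $O_1,O_2$, each $\vartheta_\beta$ is a
$1$-Lipschitz function of $\vartheta$, and $\vartheta_\beta-\vartheta_\alpha$ is
nonincreasing in $\vartheta$. Hence $\PP(A\mid Q(\vartheta)=v)$ is nonincreasing
in $v$. Its integral over $[0,u]$ is $\PP(\vartheta_\alpha\le\theta,\,A)$, which
is therefore continuous and concave.\qed

\subsection{Proof of Lemma \ref{noise}}

Write $X_0=\sqrt{1-\sigma^2}\,X+\sigma X_2$, with $X_2$ independent of $X$. Then
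$\sin\phi=\sigma|X_2^\perp|/|X_0|$, where $X_2^\perp$ is the component of $X_2$
orthogonal to $X$. Also $\phi<\pi/2$ whenever
$\sigma|X_2|<\sqrt{1-\sigma^2}\,|X|$. The bound on $\PP(\cG^c)$ follows from the
concentration of chi-square variables.

Let $x=X/|X|$ and $x_0=X_0/|X_0|=x\cos\phi+f\sin\phi$, with $f\perp x$. By
orthogonal invariance, $(x,f)$ is a uniform orthonormal pair, independent of
$(|X|,\phi)$. Write $\tilde y=\pm y=x\cos\vartheta+f'\sin\vartheta$, with
$f'\perp x$, and set $\xi=\langle f,f'\rangle$. Then $\xi$ has the stated law, (a)
holds, and
\[
\langle x_0,\tilde y\rangle=\chi(\vartheta),\qquad
\chi(\omega)=\cos\omega\cos\phi+\xi\sin\omega\sin\phi .
\]
We have $\pm e\sin\vartheta_0=\tilde y-\chi(\vartheta)x_0$. Taking the scalar
product with $X$ gives (c).

Under the assumptions of (b), $\phi\le2\sigma\le\theta/2$. Hence
\[
\chi(\vartheta)-\chi(\theta)\ge
2\sin\frac{\theta-\vartheta}2\,\sin\Big(\frac{\theta+\vartheta}2-\phi\Big)\ge0 .
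\]
Let $h=\cot\theta\sin^2\phi-\xi\sin\phi$, so that $\theta+h\ge0$. If
$\theta+h>\pi/2$, there is nothing to prove. Otherwise, by
$\cos\phi\ge1-\sin^2\phi$ and the concavity of the cosine on $[0,\pi/2]$,
\[
\cos\vartheta_0\ge\chi(\theta)\ge\cos\theta-h\sin\theta\ge\cos(\theta+h).
\]
This proves (b).\qed

\end{document}
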